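# Exact Realization and Non-Identifiability of Stochastic Differential Equations from Finitely Many Populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which snapshots several populations can produce when they evolve under one stochastic differential equation with time-dependent coefficients. On the torus of dimension $n\ge2$, linearly independent laws $\mu_1,\dots,\mu_K$ are carried to smooth densities $q_1,\dots,q_K$ by a smooth non-degenerate equation if and only if two conditions hold: some Markov kernel bounded from below does so, and no non-trivial combination of the $q_k$ has a zero of infinite order. In that case the diffusion coefficient can be prescribed arbitrarily, and the drift can be taken to be a smooth gradient. Hence exact snapshots of any finite number of populations, at any finite number of times, exclude no diffusion coefficient. We also prove that on $\mathbb R^n$, $n\ge2$, no finite family of initial laws identifies all equations, even if the marginals are known at every time. On the line, any two distinct initial laws do.

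## 1. Introduction

Suppose that several populations of independent particles obey the same *stochastic differential equation*
$$\mathrm dX(t)=b(t,X(t))\,\mathrm dt+\sqrt{a(t,X(t))}\,\mathrm dW_t,\qquad t\in[0,T].\tag{1.1}$$
The state has dimension $n$, the process $W$ is a Wiener process, and both the *drift* $b$ and the positive-definite *diffusion* $a$ are unknown. The populations start from laws $\mu_1,\dots,\mu_K$. One observes *snapshots*, that is, the law of each population at given times, without following individual particles.

Bonalli and Rudi [1] showed that, from samples of one population, one can learn coefficients which reproduce its marginal laws at fast rates. They closed by asking under what conditions stronger, $L^p$ norm-based guarantees are possible. Any such guarantee on the coefficients or on the paths requires the marginals to determine the equation. One population gives a single scalar Fokker-Planck equation for $n(n+3)/2$ unknown functions, so the natural remedy is to observe more populations. This paper determines what that remedy can achieve.

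### 1.1. Related Work

The method of [1] was extended to controlled equations in [2], again with guarantees on density flows only. Ambiguities of snapshot data are discussed in [3]. If the diffusion is known and the drift is a gradient, the marginals at all times determine the process [4].

The identifiability results with unknown diffusion which we know concern autonomous equations. They cover linear equations [5], gradient drifts with constant diffusivity [6], and smooth non-linear equations started from a comeager set of initial densities, which depends on the equation [7]. Nguyen and Malysheva [8] treat autonomous drifts with known diffusion. They also point out that one regular flow of marginals always has a time-dependent gradient explanation. That argument solves one elliptic equation for one potential, and it does not extend to several populations.

From the viewpoint of control, steering one density by a drift is classical [9, 10], and local controllability with a localized drift is proved in [11]. Steering $K$ densities by one potential means controlling $K$ copies of the same parabolic equation with one scalar function. The closest simultaneous exact controllability theorem we know concerns one-dimensional Schrödinger equations [12].

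For arbitrary Markov kernels, simultaneous transport is the subject of Blackwell's comparison of experiments [13], of the purification theorem [14], and of [15]. These works do not address whether the kernel can come from a diffusion. To our knowledge, neither the reachable set of several Fokker-Planck densities nor the existence of a universally identifying finite family of initial laws for (1.1) has been determined in the literature.

Our proofs borrow several ideas:

- the return method [16], universal non-singular controls [17], and Chen-Fliess expansions [18];
- control on a sequence of shrinking time intervals [19];
- algebraic solvability [20, Section 2.3.8], which is also used in [11];
- the quadratic iteration on shrinking domains of KAM theory;
- the "differentiators" of [21], which suggested the second difference of brackets in (A.2).

### 1.2. Outline and Contributions

There are two main results.

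**A. An exact description of the snapshots which an equation can produce.**

On the torus, with $n\ge2$, we show that two conditions characterize the tuples $(q_k)$ reachable from linearly independent laws $(\mu_k)$ (Theorem 5.4). The first is a strict form of Blackwell's order. The second is the restriction imposed by unique continuation. Neither involves $a$ or $T$, and together they are sufficient for *every* diffusion coefficient, using only gradient drifts. The targets are arbitrary smooth functions satisfying these conditions, and they are reached exactly.

**B. No finite family of initial laws identifies all equations.**

The first result uses the time between snapshots, so one may hope that observation at all times removes the ambiguity. It does not. Given finitely many initial laws on $\mathbb R^n$, $n\ge2$, every equation can be modified, inside an arbitrarily small region of space-time, into one which those laws do not identify (Theorem 6.2). The examples can be chosen in the coefficient class of [1].

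Informally:

**Meta-Theorem 1.1.** *Let $n\ge2$, and fix finitely many initial laws.*

1. *On the torus, take any equation and finitely many observation times. For every diffusion coefficient $a$, some smooth gradient drift reproduces all the snapshots exactly.*
2. *On the torus and on $\mathbb R^n$, there are distinct smooth equations whose marginals, from each of these initial laws, coincide at all times.*

Thus the guarantee of [1], which holds for every equation in its class, cannot be upgraded to a guarantee on the coefficients by adding finitely many populations. There is no conflict with the rates of [1], which concern densities and depend on the norms of the coefficients. We impose no bound on these norms.

### 1.3. Paper Organization

Sections 2 and 3 fix notation and recall classical facts. Section 4 states four tools, which are proved in Appendix A. Result A is proved in Section 5 and result B in Section 6. Section 7 lists open questions.

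## 2. Notation and Preliminary Results

The state space is either $\mathbb R^n$ or $\mathbb T^n=(\mathbb R/2\pi\mathbb Z)^n$, the latter with Lebesgue measure of total mass one. A pair $(a,b)$ is *admissible* if it is smooth in $(t,x)$, bounded together with all its derivatives, and $a\succeq\alpha I$ for some $\alpha>0$.

A drift is *flat* at a time if it vanishes there with all its derivatives. Norms $\|\cdot\|_{C^m}$ of drifts include time derivatives. A *gradient drift* on $\mathbb T^n$ is a smooth drift which is a spatial gradient at each time. Its potential $\Delta^{-1}\nabla\cdot b$ is then smooth in $(t,x)$.

We write $\|\cdot\|$ for the spatial $L^2$ norm, $\mathsf W$ for the 1-Wasserstein distance on $\mathbb T^n$, and $\mathbf e_i$ for the coordinate vectors. Densities are identified with the corresponding measures, and operators act on $K$-tuples componentwise. A vector field $Y$ is identified with the operator $Y\cdot\nabla$, so that $Y^*p=-\nabla\cdot(Yp)$. We denote by $\mathcal D_k$ the differential operators in $x$ of order at most $k$ which annihilate constants and have coefficients in $C^\infty([0,T]\times\mathbb T^n)$.

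**Definition 2.1.** A tuple $q\in C^\infty(\mathbb T^n)^K$ is of *finite type* if no combination $\sum_kc_kq_k$ with $c\ne0$ vanishes to infinite order at any point.

**Lemma 2.2.** *Let $q$ be of finite type. There is an integer $r$ with the following property. Let $\bar p$ be a smooth tuple close enough to $q$ in $C^r$, and let $e$ be a smooth tuple whose components have zero mean. Then there is a time-independent $Q\in\mathcal D_{r+1}$ with*
$$Q^*\bar p=-e .$$
*For each $j$, the coefficients of $Q$ are bounded in $H^j$ by $C\|e\|_{H^{j+r}}$, where $C$ depends only on $q$, $j$, and a bound for $\|\bar p\|_{C^{j+2r}}$.*

*Proof.* By compactness of $\mathbb T^n\times\mathbb S^{K-1}$, there is $r$ such that the matrix $\Gamma_{kl}=\sum_{|\gamma|\le r}\partial^\gamma\bar p_k\,\partial^\gamma\bar p_l$ is uniformly positive definite for $\bar p=q$. It remains so for $\bar p$ close to $q$ in $C^r$. The functions $c_{k,\gamma}=\sum_l(\Gamma^{-1})_{kl}\partial^\gamma\bar p_l$ satisfy $\sum_\gamma c_{k,\gamma}\partial^\gamma\bar p_l=\delta_{kl}$. Define $Q$ by
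$$Q^*f=-\nabla\cdot\sum_{k}\sum_{|\gamma|\le r}(\nabla\Delta^{-1}e_k)\,c_{k,\gamma}\,\partial^\gamma f .$$
The divergence form gives $Q1=0$, and the other claims follow from the formula. ∎

## 3. Stochastic Differential and Fokker-Planck Equations

For an admissible pair, let $\mathcal L^{a,b}_t=\frac12\sum_{i,j}a_{ij}\partial_i\partial_j+b\cdot\nabla$ be the generator of (1.1), and let $P^{a,b}_{s,t}$ be its transition kernel. We denote by $S(t,s)$ the solution operator of the Fokker-Planck equation
$$\mathrm{FPE}\qquad\partial_tp=(\mathcal L^{a,b}_t)^*p .$$
The following facts are classical. The first is in [22], and the others are the usual energy estimates.

**Theorem 3.1.** *Let $(a,b)$ be admissible and $s<t$.*

1. *The kernel $P^{a,b}_{s,t}(x,\mathrm dy)$ has a positive density. It is continuous in $(x,t,y)$, and bounded when $t-s$ stays away from zero. For every finite signed measure $\mu$, the density of $\mu P^{a,b}_{s,t}$ is a smooth, square-integrable solution to FPE for $t>s$.*
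2. *If an $L^2$ solution satisfies $\partial_te=(\mathcal L^{a,b}_t)^*e+\nabla\cdot F+g$ on $[s,t]$, then*
$$\sup_{[s,t]}\|e\|\le C\Big(\|e(s)\|+\sup_{[s,t]}\|F\|+\sup_{[s,t]}\|g\|\Big),\tag{3.1}$$
*where $C$ depends only on $a$, $T$, and a bound for $\|b\|_{L^\infty}$.*
3. *On $\mathbb T^n$, one has $\|S(t,s)f\|_{H^k}\le C\|f\|_{H^k}$ and $\|S(t,s)f\|_{H^k}\le C(t-s)^{-k/2}\|f\|$. Here $C$ depends only on $a$, $T$, $k$, and bounds for $b$ and its spatial derivatives.*

We also need the following combination of two known uniqueness theorems.

**Theorem 3.2.** *Let $(a,b)$ be admissible, let $\mu$ be a finite signed measure, and let $p(t)$ be the density of $\mu P^{a,b}_{0,t}$. If $p(t_0,\cdot)$ vanishes to infinite order at a point $x_0$, for some $t_0\in(0,T]$, then $\mu=0$.*

*Proof.* By FPE, all space-time derivatives of $p$ vanish at $(t_0,x_0)$. By [23], a solution to a smooth uniformly parabolic equation for $t\le t_0$ with this property vanishes near $x_0$ at time $t_0$. The set of infinite-order zeros of $p(t_0,\cdot)$ is therefore open and closed, so $p(t_0,\cdot)=0$. By backward uniqueness for $L^2$ solutions [24], $p(t)=0$ for $0<t\le t_0$. Let $t\to0$. ∎

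## 4. Useful Results on Controllability

Fix an admissible diffusion $a$ on $\mathbb T^n$. Given vector fields $Y_1,\dots,Y_d$, define derivations on time-dependent differential operators by
$$\mathfrak d_0Q=\partial_tQ+[\mathcal L^{a,0}_t,Q],\qquad\mathfrak d_iQ=[Y_i,Q],\quad 1\le i\le d .$$
For a word $w=(i_1,\dots,i_l)$ in the letters $0,\dots,d$, put $\mathfrak d_w=\mathfrak d_{i_1}\cdots\mathfrak d_{i_l}$ and $|w|=l$. Let $\#w$ be the number of its non-zero letters. The empty word is allowed.

The first lemma says that gradient fields and one diffusion generate all differential operators which annihilate constants.

**Lemma 4.1.** *Let $n\ge2$ and $k\ge1$. There exist gradients $Y_1,\dots,Y_d$ of trigonometric polynomials, an integer $\ell$, and maps $\Xi_w$, $|w|\le\ell$, such that*
$$Q=\sum_{|w|\le\ell}\mathfrak d_w\big(\nabla\,\Xi_wQ\big),\qquad Q\in\mathcal D_k .$$
*Each $\Xi_wQ$ is a scalar function, obtained by applying to the coefficients of $Q$ a fixed linear differential operator in $(t,x)$ with smooth coefficients and order at most $\ell$.*

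For $u:[0,1]\to\mathbb R^d$, put $u_0=1$, $\sigma_\emptyset=1$, and
$$\sigma_w(t)=\int_{0<s_1<\dots<s_l<t}u_{i_1}(s_1)\cdots u_{i_l}(s_l)\,\mathrm ds_1\cdots\mathrm ds_l .$$

**Lemma 4.2.** *For all $d,D\ge1$ there exist $u\in C_c^\infty((0,1),\mathbb R^d)$ and $\omega_w\in C_c^\infty(0,1)$ such that $\int_0^1\omega_w\sigma_{w'}\,\mathrm dt=\delta_{ww'}$ whenever $|w|,|w'|<D$.*

The next lemma is an approximate, smooth form of purification [14].

**Lemma 4.3.** *Let $n\ge2$, and let $O$ be $\mathbb T^n$ or an open cube in $\mathbb R^n$. Let $\rho_k$ and $\pi_i\ge0$ be finitely many continuous functions on $\overline O$, with $\sum_i\pi_i=1$. Let $O_i\subseteq O$ be non-empty open sets, and let $\eta>0$. There exist disjoint compact sets $R_i\subseteq O$ and $\Psi\in C_c^\infty((0,1)\times O)$ such that the time-one flow $\Phi$ of $\nabla\Psi$ satisfies*
$$\Phi(R_i)\subseteq O_i,\qquad\Big|\int_{R_i}\rho_k-\int_O\pi_i\rho_k\Big|\le\eta,\qquad\Big|O\setminus\bigcup_iR_i\Big|\le\eta .$$

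Such a flow can be run faster than the noise. If $\theta^{-1}\nabla\Psi((t-s)/\theta,\cdot)$ is added to the drift of an admissible equation on $[s,s+\theta]$, then rescaling time and applying Grönwall's lemma gives
$$\mathbb E\big|X(s+\theta)-\Phi(X(s))\big|\le C\sqrt\theta ,\tag{4.1}$$
with $C$ independent of $s$ and $\theta$.

Finally, let $\mathcal H=\partial_t-\frac12\Delta$, and consider the solutions of the heat equation
$$h_l(t,x)=e^{-l^2t/2}\cos(lx_1),\qquad0\le l<K.\tag{4.2}$$

**Lemma 4.4.** *For arbitrary smooth functions $F_0,\dots,F_{K-1}$, the system*
$$\mathcal HV_l+h_lB=F_l,\qquad0\le l<K,$$
*has a solution $(V_0,\dots,V_{K-1},B)$ obtained by applying to $F$ fixed linear differential operators in $(t,x)$ with smooth coefficients. In particular, this solution is supported in the support of $F$.*

## 5. Realizing Snapshots by Stochastic Differential Equations

In this section the state space is $\mathbb T^n$ with $n\ge2$, and $a$ is an arbitrary admissible diffusion. Let $\mu_1,\dots,\mu_K$ be linearly independent probability measures, and let $q_1,\dots,q_K$ be probability densities. Independence is no restriction, since every equation preserves linear relations between initial laws. We consider two conditions:

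- **(A)** There exist $c>0$ and a Markov kernel $P_0$ such that $P_0(x,\mathrm dy)\ge c\,\mathrm dy$ for all $x$, and $\mu_kP_0=q_k$ for all $k$.
- **(B)** The tuple $q=(q_1,\dots,q_K)$ is smooth and of finite type.

Condition (A) says that, for some $c\in(0,1)$, the experiment $((q_k-c)/(1-c))_k$ is less informative than $(\mu_k)_k$ in the sense of Blackwell [13].

We prove sufficiency in three steps:

1. We imitate an arbitrary Markov kernel approximately.
2. We show that, on an interval of length $\tau$, an error of polynomially small size can be reduced by a factor $\tau$ with a small drift.
3. We repeat this on intervals accumulating at $T$, along an approximate backward solution issued from $q$.

### 5.1. Approximate steering

**Proposition 5.1.** *Let $P$ be a Markov kernel on $\mathbb T^n$, let $(\nu_k)$ be a finite family of probability measures, and let $T'\in(0,T]$ and $\eta>0$. There is a gradient drift $b$, compactly supported in time in $(0,T')$, such that $\mathsf W(\nu_kP^{a,b}_{0,T'},\nu_kP)\le\eta$ for all $k$.*

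*Proof.* Each error below can be made arbitrarily small by choosing the parameters in the order in which they appear.

Partition $\mathbb T^n$ into small cubes with centers $y_i$, and let $\pi_i(x)$ be the mass which $P(x,\cdot)$ gives to the $i$-th cube. Then $\nu_kP$ is close to $\sum_i(\int\pi_i\,\mathrm d\nu_k)\delta_{y_i}$. We may assume that the $\pi_i$ are continuous: approximate $(\pi_i)$ in $L^1(\sum_k\nu_k)$ by a continuous map and project onto the simplex. Fix a small $\varrho>0$ such that the balls $\mathbb B(y_i,3\varrho)$ are disjoint.

Use zero drift up to a small time $s>0$. The laws at time $s$ have continuous densities $\rho_k$, and $\int\pi_i\rho_k$ is close to $\int\pi_i\,\mathrm d\nu_k$. Apply Lemma 4.3 with $O_i=\mathbb B(y_i,\varrho)$, and then (4.1). At time $s+\theta<T'$, the $k$-th population has mass at least $\int\pi_i\,\mathrm d\nu_k$ in $O_i$, up to a small error.

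It remains to hold this mass in place. Let $\Psi_0$ be smooth and equal to $-\frac12|x-y_i|^2$ on each $\mathbb B(y_i,2\varrho)$. Use the drift $\lambda\chi(t)\nabla\Psi_0$, where $\chi\in C_c^\infty((s+\theta,T'),[0,1])$ equals one except on a subset of this interval of length at most $1/\lambda$. With $z=(|x-y_i|^2-\varrho^2)_+$, on $\mathbb B(y_i,2\varrho)$ we have
$$\mathcal L^{a,b}_tz^3\le Cz-6\lambda\chi(t)\varrho^2z^2 .$$
The right-hand side is at most $C/\lambda$ when $\chi(t)=1$, and at most $C$ otherwise. By Dynkin's formula, a particle in $O_i$ leaves $\mathbb B(y_i,2\varrho)$ before time $T'$ with probability at most $C/\lambda$. Since the numbers $\int\pi_i\,\mathrm d\nu_k$ sum to one over $i$, the claim follows for large $\lambda$. ∎

### 5.2. Reducing the error on a short interval

Assume (B). Take $r$ from Lemma 2.2, and take $Y_1,\dots,Y_d$, $\ell$, $\Xi_w$ from Lemma 4.1 with $k=r+1$. Let $\mathcal U$ be the set of smooth drifts which, at each time, are combinations of the $Y_i$ with coefficients in $[-1,1]$. The constants in parts 2 and 3 of Theorem 3.1 are uniform over $\mathcal U$.

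**Proposition 5.2.** *For every $m\ge1$ there exist an integer $N_m$ and $\bar\tau_m\in(0,\frac12)$ with the following property. For every interval $I=[s,s+\tau]\subseteq[0,T]$ with $\tau\le\bar\tau_m$, there is $\beta\in\mathcal U$, supported in the interior of $I$ and with $\|\beta\|_{C^m}\le\tau$, for which the following holds.*

*Let $\bar p$ be a smooth $K$-tuple of solutions to FPE on $I$ with drift $\beta$, and let $e_0$ be a $K$-tuple of functions with zero mean. Assume*
$$\|\bar p(s)-q\|_{H^{N_m}}\le\tau^{1/3},\qquad\|e_0\|\le\tau^{N_m}.\tag{5.1}$$
*Then there is a gradient drift $B$, supported in the interior of $I$ and with $\|B\|_{C^m}\le\tau$, such that the solution $p$ with drift $\beta+B$ and $p(s)=\bar p(s)+e_0$ satisfies*
$$\|p(s+\tau)-\bar p(s+\tau)\|\le\tau\|e_0\| .$$

It will matter that $\beta$ depends on neither $\bar p$ nor $e_0$.

*Proof.* Set
$$D=(2m+5)\ell+r+3,\qquad\varepsilon=\tau^{2m+2},\qquad s^+=s+\tau,\qquad s_*=s^+-\tau^2 .$$
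Both drifts will vanish on $[s,s_*]$. The error is thus smoothed for a time of order $\tau$, and then corrected in the much shorter time $\tau^2$. Constants $C$ may depend on $m,a,q,T$, but not on $I,\bar p,e_0$.

**1) The reference drift.** Take $u$ and $\omega_w$ from Lemma 4.2, and put
$$v_0=1,\qquad v_i(t)=\varepsilon\,u_i\Big(\frac{t-s_*}{\tau^2}\Big)\quad(1\le i\le d),\qquad\beta=\sum_{i=1}^dv_i(t)Y_i .$$
For small $\tau$ we have $|v_i|\le1$ and $\|\beta\|_{C^m}\le C\tau^2\le\tau$.

We will use only finitely many spatial derivatives of $\bar p$, their number depending on $m$. If $N_m$ is large, (5.1) and Theorem 3.1 bound them on $I$. FPE then gives $\|\bar p(t)-q\|_{C^r}\le C\tau^{1/3}$ on $I$.

**2) An operator which cancels the error.** Let $e_*=S(s_*,s)e_0$. Its components have zero mean, and $\|e_*\|_{H^j}\le C_j\tau^{-j/2}\|e_0\|$. Lemma 2.2 gives a time-independent $Q\in\mathcal D_{r+1}$ with $Q^*\bar p(s_*)=-e_*$. Lemma 4.1 gives
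$$Q=\sum_{|w|\le\ell}\mathfrak d_wG_w,\qquad G_w=\nabla\,\Xi_wQ .$$
Since $Q$ does not depend on time, time derivatives fall only on the coefficients of $\Xi_w$. Hence, for the finitely many $i,j$ needed below,
$$\|\partial_t^iG_w(t)\|_{H^j}\le C\tau^{-(j+r+\ell+1)/2}\|e_0\| .\tag{5.2}$$

**3) Expansion in iterated integrals.** Let $S$ be the solution operator with drift $\beta$. For a time-dependent differential operator $R$, put
$$\Lambda_t(R)=S(s^+,t)\,R(t)^*\bar p(t).$$
We have $\partial_tS(s^+,t)=-S(s^+,t)(\mathcal L_t^{a,\beta})^*$, and $\bar p$ solves FPE. Therefore
$$\frac{\mathrm d}{\mathrm dt}\Lambda_t(R)=\Lambda_t\big(\partial_tR+[\mathcal L_t^{a,\beta},R]\big)=\sum_{i=0}^dv_i(t)\,\Lambda_t(\mathfrak d_iR).$$
Integrating this identity $D$ times from $s_*$ gives, for $t\in[s_*,s^+]$,
$$\Lambda_t(G_w)=\sum_{|w'|<D}\tau^{2|w'|}\varepsilon^{\#w'}\sigma_{w'}\Big(\frac{t-s_*}{\tau^2}\Big)\Lambda_{s_*}(\mathfrak d_{w'}G_w)+\mathcal R_w(t),\tag{5.3}$$
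where
$$\|\mathcal R_w(t)\|\le C\tau^{2D}\max_{|w'|=D}\ \sup_{[s_*,s^+]}\|(\mathfrak d_{w'}G_w)^*\bar p\| .$$
For $|w'|=D$, the operator $\mathfrak d_{w'}G_w$ is a sum of products $R_1(\partial_t^iG_w)R_2$, with $i\le D$ and with fixed differential operators $R_1,R_2$ of total order at most $2D$. Applying its adjoint to $\bar p$ uses at most $2D+1$ spatial derivatives of $\partial^i_tG_w$. By (5.2),
$$\|\mathcal R_w(t)\|\le C\tau^{D-(r+\ell+2)/2}\|e_0\| .\tag{5.4}$$

**4) The corrective drift.** Define the gradient drift
$$B(t)=\sum_{|w|\le\ell}\tau^{-2-2|w|}\varepsilon^{-\#w}\,\omega_w\Big(\frac{t-s_*}{\tau^2}\Big)G_w(t).$$
Let $e^{\rm lin}$ solve $\partial_te^{\rm lin}=(\mathcal L^{a,\beta}_t)^*e^{\rm lin}-\nabla\cdot(B\bar p)$ with $e^{\rm lin}(s_*)=e_*$. Duhamel's formula reads
$$e^{\rm lin}(s^+)=S(s^+,s_*)e_*+\int_{s_*}^{s^+}\Lambda_t(B)\,\mathrm dt .$$
By Lemma 4.2, the main terms of (5.3) contribute to the integral exactly
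$$\sum_{|w|\le\ell}\Lambda_{s_*}(\mathfrak d_wG_w)=\Lambda_{s_*}(Q)=-S(s^+,s_*)e_* .$$
Only the remainders are left. The scalar weights in $B$ have $L^1$ norm at most $C\tau^{-(2m+4)\ell}$. By (5.4) and the choice of $D$,
$$\|e^{\rm lin}(s^+)\|\le C\tau^2\|e_0\| .\tag{5.5}$$

**5) The non-linear term.** By (5.2) and Sobolev embedding, $\|B\|_{C^m}\le C\tau^{-N'}\|e_0\|$, where $N'$ depends only on $m,n,r,\ell$. Take $N_m\ge2N'+2$. Then $\|B\|_{C^m}\le\tau$ for small $\tau$.

The true error $e=p-\bar p$ solves $\partial_te=(\mathcal L_t^{a,\beta+B})^*e-\nabla\cdot(B\bar p)$, so (3.1) gives $\sup\|e\|\le C\tau^{-N'}\|e_0\|$. The difference $e-e^{\rm lin}$ vanishes at $s_*$ and solves FPE with drift $\beta$ and source $-\nabla\cdot(Be)$. Hence
$$\|e(s^+)-e^{\rm lin}(s^+)\|\le C\tau^{-2N'}\|e_0\|^2\le C\tau^2\|e_0\| .$$
Together with (5.5), this proves the claim once $\bar\tau_m$ is small. ∎

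### 5.3. Exact steering and its consequences

Put $\tau_j=2^{-j}T$, $s_j=T-2\tau_j$, and $I_j=[s_j,s_{j+1}]$, which has length $\tau_j$.

**Proposition 5.3.** *Let the densities $q_k$ be positive and satisfy (B). There are tuples $q^j$ of smooth probability densities, converging uniformly to $q$, and numbers $\eta_j>0$, such that the following holds for all large $j$. Any probability measures $\nu_k$ with $\mathsf W(\nu_k,q_k^j)\le\eta_j$ satisfy $\nu_kP^{a,b}_{s_j,T}=q_k$, $k=1,\dots,K$, for a common gradient drift $b$ which is bounded by one and flat at $s_j$ and $T$.*

*Proof.* **1) An approximate backward solution.** FPE cannot in general be solved backward from $q$, so we truncate its Picard series. For $\beta\in\mathcal U$, put
$$g^0=q,\qquad g^{i+1}(t)=-\int_t^T(\mathcal L^{a,\beta}_{t'})^*g^i(t')\,\mathrm dt' .$$
Then $\|g^i(t)\|_{H^k}\le C_{i,k}(T-t)^i$, uniformly in $\beta$, and $g^i$ has zero mean for $i\ge1$. We can therefore choose $j_0$, and non-decreasing positive integers $\kappa_j$ tending to infinity slowly enough, such that for all $j\ge j_0$ and all $\beta\in\mathcal U$,
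$$\|g^i(t)\|_{H^{\kappa_j+2}}\le\tau_j^{\,i-1/2},\qquad1\le i\le\kappa_j,\quad t\in[s_j,T].$$
We also take $\tau_{j_0}\le1/64$.

Define $q^j=\sum_{i\le\kappa_j}g^i(s_j)$. The sum $\sum_{i\le\kappa_j}g^i$ solves FPE with source $-(\mathcal L_t^{a,\beta})^*g^{\kappa_j}$. Its value at $s_{j+1}$ differs from $q^{j+1}$ by the terms $g^i(s_{j+1})$ with $\kappa_j<i\le\kappa_{j+1}$. Summing geometric series and using (3.1), we get
$$\|q^j-q\|_{H^{\kappa_j}}\le\tau_j^{1/3},\qquad\|S(s_{j+1},s_j)q^j-q^{j+1}\|\le\rho_j:=C\tau_j^{\kappa_j-1/2}.\tag{5.6}$$
The tuples $q^j$ and the operator $S$ depend on $\beta$, but the numbers $\kappa_j$ and $\rho_j$ do not.

**2) Choice of the reference drift.** Define $\delta_{j_0}=1$ and $\delta_{j+1}=\tau_j\delta_j+\rho_j$. For every $N$ we have $\rho_j=O(\tau_j^N)$. The ratios $x_j=\delta_j/\tau_j^N$ thus satisfy $x_{j+1}\le2^N\tau_jx_j+O(1)$ and are bounded. Hence $\delta_j=O(\tau_j^N)$ for every $N$.

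It follows that there are $j_1\ge j_0$ and integers $m_j\ge1$, with $m_j\to\infty$, such that for $j\ge j_1$,
$$\tau_j\le\bar\tau_{m_j},\qquad N_{m_j}\le\kappa_j,\qquad\delta_j\le\tau_j^{N_{m_j}}.\tag{5.7}$$
Let $\beta_j$ be the drift which Proposition 5.2 assigns to $I_j$ and $m_j$. Put $\beta=\sum_{j\ge j_1}\beta_j$. Since $\|\beta_j\|_{C^{m_j}}\le\tau_j$, this drift is smooth up to $T$ and belongs to $\mathcal U$. The tuples $q^j$ are now fixed. They have unit masses and converge uniformly to $q$, so they are positive for large $j$.

**3) Iteration.** Fix a large $j$, and use the drift $\beta$ on $I_j$. By Theorem 3.1, the density at time $s_{j+1}$ depends continuously in $L^2$ on the law at time $s_j$, for the weak topology. Since $\delta_{j+1}>\rho_j$, a small $\eta_j$ ensures $\|p(s_{j+1})-q^{j+1}\|\le\delta_{j+1}$.

Suppose $\|p(s_i)-q^i\|\le\delta_i$ for some $i>j$. By (5.6) and (5.7), Proposition 5.2 applies on $I_i$ with $\bar p(s_i)=q^i$. It gives a correction $B_i$ for which
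$$\|p(s_{i+1})-q^{i+1}\|\le\tau_i\delta_i+\rho_i=\delta_{i+1}.$$
The resulting drift vanishes near each $s_i$, and its $C^{m_i}$ norm on $I_i$ is at most $2\tau_i$. It is therefore smooth on $[s_j,T]$ and flat at both ends. Finally, $p(T)=\lim_ip(s_i)=q$. ∎

We can now state the main result.

**Theorem 5.4.** *Let $n\ge2$, and let $a$ be any admissible diffusion on $\mathbb T^n$. Let $\mu_1,\dots,\mu_K$ be linearly independent probability measures, and let $q_1,\dots,q_K$ be probability densities. The following are equivalent:*

1. *Some admissible pair $(a_*,b_*)$ satisfies $\mu_kP^{a_*,b_*}_{0,T}=q_k$ for all $k$.*
2. *Conditions (A) and (B) hold.*
3. *Some gradient drift $b$, flat at $0$ and $T$, satisfies $\mu_kP^{a,b}_{0,T}=q_k$ for all $k$.*

*Suppose they hold, and let $P$ be any Markov kernel with $\mu_kP=q_k$ for all $k$. Given $\eta>0$ and finitely many probability measures $\nu$, the drift in 3 can be chosen so that also $\mathsf W(\nu P^{a,b}_{0,T},\nu P)\le\eta$ for each of them.*

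*Proof.* Clearly 3 implies 1. If 1 holds, then (A) follows from the positivity and continuity of the transition density, and (B) follows from Theorems 3.1 and 3.2.

Assume 2. Let $P$ be as in the last assertion; $P_0$ is one such kernel. By linear independence, there are continuous functions $f_k$ with $\int f_k\,\mathrm d\mu_l=\delta_{kl}$. Fix $\theta\in(0,1)$ and set
$$P^j(x,\mathrm dy)=(1-\theta)P(x,\mathrm dy)+\theta P_0(x,\mathrm dy)+\sum_kf_k(x)\,(q^j_k-q_k)(y)\,\mathrm dy .$$
Because $P_0\ge c\,\mathrm dy$ and $q^j\to q$ uniformly, this is a Markov kernel for large $j$. It satisfies $\mu_kP^j=q_k^j$.

On $[0,s_j]$, apply Proposition 5.1 to $P^j$ and to all the measures $\mu_k$ and $\nu$, with accuracy $\min(\eta_j,\eta/2)$. On $[s_j,T]$, apply Proposition 5.3. The two drifts join smoothly, which proves 3.

On $[s_j,T]$ the drift is bounded by one, so it moves every law by at most $C\sqrt{\tau_j}$ in $\mathsf W$. Hence
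$$\mathsf W(\nu P^{a,b}_{0,T},\nu P)\le\eta/2+C\big(\sqrt{\tau_j}+\theta+\|q^j-q\|_{L^\infty}\big).$$
This is at most $\eta$ if $\theta$ is chosen small and then $j$ large. ∎

**Corollary 5.5.** *Let $(a_*,b_*)$ be any admissible pair on $\mathbb T^n$, $n\ge2$. Fix arbitrary initial laws $\mu_1,\dots,\mu_K$ and times $0=t_1<\dots<t_M=T$. For every admissible diffusion $a$, there is $\Psi\in C^\infty([0,T]\times\mathbb T^n)$ such that*
$$\mu_kP^{a,\nabla\Psi}_{0,t_i}=\mu_kP^{a_*,b_*}_{0,t_i},\qquad1\le k\le K,\quad1\le i\le M .$$

*Proof.* By linearity we may assume that the $\mu_k$ are linearly independent. Their images at each $t_i$ remain so, by Theorem 3.2. Apply Theorem 5.4 on each $[t_i,t_{i+1}]$. The drifts are flat at the junctions. ∎

**Remark 5.6.** The last assertion of Theorem 5.4 identifies what two snapshots say about an unseen initial law $\nu$. For continuous $f$, consider the supremum of $\mathbb E_\nu f(X(T))$ over all equations which match the data exactly. It equals the value of the linear program
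$$\sup\Big\{\int f\,\mathrm d(\nu P):\ P\text{ is a Markov kernel and }\mu_kP=q_k\text{ for all }k\Big\},$$
and likewise for the infimum. Knowing the diffusion coefficient, or knowing that the drift is a gradient, does not narrow this range.

**Remark 5.7.** Theorem 5.4 is false for $n=1$. Take $\mu_{1,2}=1\pm\frac12\cos x$ and $q_{1,2}=1\pm\theta\cos2x$, with $\theta>0$ small. Conditions (A) and (B) hold, with $P_0(x,\mathrm dy)=(1+4\theta\cos x\cos2y)\,\mathrm dy$. However, the difference of two solutions to FPE on the circle cannot gain zeros [25].

## 6. Identification from Continuous-Time Observations

Two admissible pairs are *indistinguishable from $\mu_1,\dots,\mu_K$* if they produce the same law from each $\mu_k$ at every time $t\in[0,T]$. On the torus, such pairs come directly from Theorem 5.4.

**Corollary 6.1.** *Let $\mu_1,\dots,\mu_K$ be probability measures on $\mathbb T^n$, $n\ge2$, and let $t_*\in(0,T)$. There is a gradient drift $b$ such that the pairs $(I,b+\gamma(t)\mathbf e_2)$, with $\gamma$ smooth and zero on $[0,t_*]$, are all indistinguishable from $\mu_1,\dots,\mu_K$.*

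*Proof.* We may assume that the $\mu_k$ are linearly independent, with dual continuous functions $f_k$. The targets $q_k=1+\theta\cos(kx_1)$ are analytic and linearly independent, so they satisfy (B). For small $\theta>0$, the kernel $(1+\theta\sum_kf_k(x)\cos(ky_1))\,\mathrm dy$ gives (A). Reach these targets at time $t_*$, and let $b=0$ afterward. From then on, no density depends on $x_2$. ∎

In the setting of [1], the state space is $\mathbb R^n$ and the coefficients are fixed outside a ball, so this argument is not available. We instead make the densities symmetric on a small open subset of space-time.

**Theorem 6.2.** *Let $n\ge2$, let $\mu_1,\dots,\mu_K$ be probability measures on $\mathbb R^n$, and let $(a_*,b_*)$ be admissible. Let $\mathcal O\subseteq(0,T)\times\mathbb R^n$ be non-empty and open. There exist an admissible pair $(a,b)$, equal to $(a_*,b_*)$ outside $\mathcal O$, and a non-empty open set $U\subseteq\mathcal O$, such that the pairs*
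$$\Big(a+\lambda\,\mathbf e_2\mathbf e_2^\top,\ b+\tfrac12(\partial_2\lambda)\,\mathbf e_2\Big),\qquad0\le\lambda\in C_c^\infty(U),\tag{6.1}$$
*are all indistinguishable from $\mu_1,\dots,\mu_K$. If $n\ge3$, the same holds for the pairs $(a,\ b+(\partial_3\lambda)\mathbf e_2-(\partial_2\lambda)\mathbf e_3)$, which share one diffusion coefficient.*

*Proof.* It suffices to construct $(a,b)$ for which all $K$ densities depend only on $(t,x_1)$ in $U$. Indeed, (6.1) changes the right-hand side of FPE by $\frac12\partial_2(\lambda\,\partial_2p)$, which then vanishes. The second perturbation is divergence-free and orthogonal to $\mathbf e_1$, so it does not change FPE along these densities either.

**1) Preliminaries.** We may assume that the $\mu_k$ are linearly independent. Choose a box $(t_0-\bar\tau,t_0+\bar\tau)\times O$ with closure in $\mathcal O$. After a translation, $O$ is a cube centered at the origin. Using a cut-off supported in $\mathcal O$, replace $(a_*,b_*)$ with a convex combination $(a,b^0)$ of $(a_*,b_*)$ and $(I,0)$ which equals $(I,0)$ on this box.

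For small $\tau$, put $\gamma_j=2^{-j}\tau$. Let $U_j$ be the open space-time cube with center $(t_0+3\tau,0)$ and half-side $\tau+\gamma_j$. Let $U$ be the concentric cube with half-side $\tau$. Let $h=(h_l)$ be the tuple (4.2).

Steps 2 and 3 prove the following claim.

> There is $N_0$ such that, for all small $\tau$, the following holds. If a $K$-tuple $p^0$ of $L^2$ solutions to FPE for $(a,b^0)$ on $[t_0+\tau,T]$ satisfies
> $$\|p^0-h\|_{L^2(U_0)}\le\tau^{N_0},\tag{6.2}$$
> then a smooth modification of the drift inside $U_0$ makes the solution with the same initial value equal to $h$ on $U$.

**2) One correction.** Suppose $b^j=0$ on $U_j$, and let $p^j$ be the solution for $(a,b^j)$. Put $e=p^j-h$ and $\delta_j=\|e\|_{L^2(U_j)}$. Since $\mathcal He=0$ in $U_j$, the interior estimates for the heat equation bound every derivative of $e$, on the cube midway between $U_{j+1}$ and $U_j$, by $C\delta_j$ times a power of $\gamma_j^{-1}$.

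We first cut $e$ off without violating conservation of mass. For each $l$, the space-time field $J=(e_l,-\frac12\nabla e_l)$ is divergence-free in $U_j$. In space-time coordinates $z$ centered on the cube, we have $J^i=\sum_k\partial_{z_k}\Omega^{ik}$, where
$$\Omega^{ik}(z)=\int_0^1s^{n-1}\big(z_kJ^i(sz)-z_iJ^k(sz)\big)\,\mathrm ds .$$
Let $\chi$ be a cut-off supported in the intermediate cube and equal to one near $\overline{U_{j+1}}$, with $\|\chi\|_{C^m}\le C_m\gamma_j^{-m}$. Since $\Omega$ is antisymmetric, the field with components $\sum_k\partial_{z_k}(\chi\Omega^{ik})$ is divergence-free. Write it as $(\tilde e_l,\tilde J_l)$, and put $F_l=-\tilde J_l-\frac12\nabla\tilde e_l$. Then
$$\mathcal H\tilde e_l=\nabla\cdot F_l,\qquad\tilde e_l=e_l\ \text{ on }U_{j+1},\qquad\operatorname{supp}F_l\subseteq U_j\setminus\overline{U_{j+1}} .$$

Apply Lemma 4.4 to each Cartesian component of $(F_l)$. We obtain vector fields $V_l$ and $B_j$, supported in $\bigcup_l\operatorname{supp}F_l$, with $\mathcal HV_l+h_lB_j=F_l$. The functions $y_l=\nabla\cdot V_l-\tilde e_l$ belong to $C_c^\infty(U_j)$ and satisfy
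$$\mathcal Hy_l+\nabla\cdot(h_lB_j)=0,\qquad p^j+y=h\ \text{ on }U_{j+1}.$$
Moreover, for each $m$ there are constants $C_m$ and $N'_m$, independent of $j$ and $\tau$, such that
$$\|B_j\|_{C^m}+\|y\|_{C^m}\le C_m\gamma_j^{-N'_m}\delta_j .\tag{6.3}$$

Set $b^{j+1}=b^j+B_j$, which vanishes on $U_{j+1}$. Because $(a,b^j)=(I,0)$ on $U_j$, the tuple $p^j+y$ solves FPE for $(a,b^{j+1})$ with the source $\nabla\cdot(B_j(e+y))$. This source is quadratic in $\delta_j$.

**3) Convergence.** The corrections $B_i$ have disjoint supports. As long as each is bounded by one, the constant in (3.1) is uniform. Comparing $p^{j+1}$ with $p^j+y$, we then obtain $C$ and $N$, independent of $j$ and $\tau$, such that
$$\|B_j\|_{L^\infty}\le C\gamma_j^{-N}\delta_j,\qquad\delta_{j+1}\le C\gamma_j^{-N}\delta_j^2 .$$
Put $x_j=C\gamma_{j+1}^{-N}\delta_j$ and $N_0=N+1$. Under (6.2), we have $x_0\le\frac12$ for small $\tau$. Since $\gamma_j\gamma_{j+2}=\gamma_{j+1}^2$, induction gives $\|B_j\|_{L^\infty}\le x_j\le1$ and $x_{j+1}\le x_j^2$. Thus $x_j\le2^{-2^j}$.

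By (6.3), the series $\sum_jB_j$ converges in every $C^m$. By (3.1), $p^j$ converges in $L^2$ to the solution for the limiting drift. This solution equals $h$ on $U$, because $\delta_j\to0$. The claim is proved.

**4) Reaching condition (6.2).** Consider the densities at time $t_0$ issued from the $\mu_k$ under $(a,b^0)$. By Theorem 3.2, their restrictions to $O$ are linearly independent. Choose a basis $\rho_0,\dots,\rho_{K-1}$ of their span with $\int_O\rho_0=|O|$ and $\int_O\rho_l=0$ for $l\ge1$.

For $1\le l<K$, choose $f_l,g_l\in C(\overline O)$ such that
$$\int_Of_l\rho_{l'}=\delta_{ll'}\quad(0\le l'<K),\qquad\int_Og_l=0,\qquad g_l=h_l(t_0,\cdot)\ \text{ on }\tfrac12O .$$
For small $\theta_0>0$, define a Markov kernel by $P(x,\cdot)=\delta_x$ if $x\notin O$, and by
$$P(x,\mathrm dy)=\Big(|O|^{-1}+\theta_0\sum_{l\ge1}f_l(x)g_l(y)\Big)\mathbf 1_O(y)\,\mathrm dy\qquad\text{if }x\in O .$$
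Now divide $\rho_l$ by $\theta_0$ for $l\ge1$. Each $\rho_lP$ is then a bounded integrable function equal to $h_l(t_0,\cdot)$ on $\frac12O$.

Let $\hat p$ solve FPE for $(a,b^0)$ with these data at time $t_0$. On $(t_0,t_0+\bar\tau)\times\frac12O$, the difference $\hat p-h$ solves the heat equation with zero initial value. Its extension by zero to earlier times is a distributional solution, hence smooth. Therefore $\|\hat p-h\|_{L^2(U_0)}$ is $O(\tau^N)$ for every $N$. Fix $\tau$ so small that the claim applies and this norm is at most $\frac12\tau^{N_0}$.

Apply Lemma 4.3, with $O_i$ the interiors of small cubes partitioning $O$ and with $\pi_i=P(\cdot,O_i)$. It gives flows $\Phi$ whose push-forwards of the $\rho_l$ are weakly as close as we wish to $\rho_lP$. Run such a flow during $[t_0-\theta,t_0]$, as in (4.1). The signed combinations of populations corresponding to the $\rho_l$ are then, at time $t_0$, weakly as close as we wish to $\rho_lP$, and their total variations are bounded.

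By Theorem 3.1 and dominated convergence, their subsequent evolution $p^0$ is as close as we wish to $\hat p$ in $L^2(U_0)$. Hence (6.2) can be achieved. The drift after $t_0$ is still $b^0$, so the constants in the claim are unaffected.

After applying the claim, every population density is, on $U$, a linear combination of the $h_l$. It therefore depends only on $(t,x_1)$ there. ∎

**Remark 6.3 (No learning rate for the coefficients).** Take $(a_*,b_*)=(I,0)$ and $\mathcal O=(0,T)\times\mathbb B(0,R_*)$. The pairs (6.1) then satisfy the smoothness, ellipticity and support assumptions on the coefficients in [1], with $\alpha=1$ and for every smoothness index. Other values of $\alpha$ follow by rescaling time.

Independent samples from the marginals, in any number and at any times, have the same distribution under any two of these pairs. By the triangle inequality, every estimator of $(a,b)$ has, under one of the two, an expected $L^p$ error of at least half their $L^p$ distance. Hence even consistency fails on this class, however the finitely many initial laws are chosen. This concerns unpaired samples; tracked trajectories contain more information.

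The restriction $n\ge2$ is necessary, as the following elementary argument shows.

**Proposition 6.4.** *On $\mathbb R$, two admissible pairs which are indistinguishable from two distinct probability measures $\mu_1,\mu_2$ are equal.*

*Proof.* Let $(A,B)$ be the difference of the pairs, and let $p_1,p_2$ be the common densities at a time $t>0$. By FPE, $\frac12(Ap_k)'-Bp_k$ is constant in $x$. The constant is zero, because $Ap_k$ and $Bp_k$ are integrable. Eliminating $B$ gives $A\,(p_2/p_1)'=0$.

If $A(t,x)\ne0$, then $p_2-cp_1$ vanishes near $x$ for some $c$. Theorem 3.2 gives $\mu_2=c\mu_1$, hence $\mu_2=\mu_1$, a contradiction. So $A=0$, and then $B=0$. ∎

## 7. Conclusion and Perspectives

In dimension at least two, the snapshots which finitely many populations can produce on the torus are described by a strict Blackwell order and by unique continuation. They are the same for every diffusion coefficient, and gradient drifts produce all of them. Even with observation at all times, no finite family of initial laws identifies every equation, whereas two suffice on the line. Guarantees which go beyond the observed marginals must therefore use something more, such as paired observations, structural assumptions on the coefficients, or a non-degeneracy condition linking the initial laws to the unknown equation.

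Three questions remain open here. First, our constructions give no useful bound on the drift. The smallest norm needed in Corollary 5.5, as a function of $K$ and $M$, would measure how much of an estimated diffusion is due to regularization. Second, a version of Theorem 5.4 on $\mathbb R^n$ would require conditions on the tails. Third, we do not know whether Theorem 6.2 holds on $\mathbb R^2$ with the diffusion fixed equal to the identity, although Corollary 6.1 gives such examples on $\mathbb T^2$.

## Appendix A. Proofs of Section 4

*Proof of Lemma 4.1.* Let $\mathfrak A$ be the real associative algebra generated by the identity, by $\mathfrak d_0$, and by the maps $[\nabla f,\cdot\,]$ with $f$ a trigonometric polynomial. Call a linear map from functions $h(t,x)$ to operators *representable* if it is a finite sum of maps $h\mapsto\mathfrak a(\nabla\,\Xi h)$, where $\mathfrak a\in\mathfrak A$ and $\Xi$ is a linear differential operator with smooth coefficients.

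Representable maps are stable under sums, under composition with $\mathfrak A$ on the left, and under composition with differential operators on the right. It suffices to show that $h\mapsto h\partial^\gamma$ is representable for every $|\gamma|\ge1$, since only finitely many trigonometric polynomials are then needed for $|\gamma|\le k$.

Let $\mathfrak g$ be the set of differential operators $V$ with $V1=0$ and $[V,\cdot\,]\in\mathfrak A$. It is a Lie algebra. It is stable under $\mathfrak d_0$, because $[\mathfrak d_0V,Q]=\mathfrak d_0[V,Q]-[V,\mathfrak d_0Q]$.

**1) First order.** Put $\mathcal G(f,g)=\nabla(\nabla f\cdot\nabla g)-[\nabla f,\nabla g]$. This is the vector field $2(\nabla^2f)\nabla g$, so
$$2h\,\partial_i=\mathcal G(-\cos x_i,\ h\sin x_i)+\mathcal G(\sin x_i,\ h\cos x_i).\tag{A.1}$$
Hence $h\mapsto h\partial_i$ is representable. The same identity shows that $\mathfrak g$ contains every vector field whose components are trigonometric polynomials.

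**2) Directional second derivatives.** Fix $v\in\mathbb Z^n\setminus\{0\}$. Since $n\ge2$, there is $v'\in\mathbb Z^n\setminus\{0\}$ orthogonal to $v$. Put $Z=v\cdot\nabla$, $\zeta=v\cdot\xi$, and $\kappa=av'\cdot v'>0$. For a trigonometric polynomial $f$, define
$$V_f=\frac12\sum_\varphi\Big([f\varphi^2Z,\mathfrak d_0Z]-2[f\varphi Z,\mathfrak d_0(\varphi Z)]+[fZ,\mathfrak d_0(\varphi^2Z)]\Big),\tag{A.2}$$
where $\varphi$ ranges over $\sin(v'\cdot x)$ and $\cos(v'\cdot x)$. Then $V_f\in\mathfrak g\cap\mathcal D_2$.

With the convention $\partial\mapsto\xi$, the principal symbol of a commutator is the Poisson bracket $\{F,G\}=\partial_\xi F\cdot\partial_xG-\partial_xF\cdot\partial_\xi G$. Let $H=\frac12a\xi\cdot\xi$ and $F=f\zeta$, and write $\dot\zeta=\{H,\zeta\}$, $\dot\varphi=\{H,\varphi\}$. Since $\{F,\varphi\}=0$, the three terms in (A.2) have symbols
$$\begin{aligned}&\varphi^2\{F,\dot\zeta\}+2\varphi F\{\varphi,\dot\zeta\},\\&-2\big(\varphi^2\{F,\dot\zeta\}+\varphi\{F,\zeta\dot\varphi\}+\varphi F\{\varphi,\dot\zeta\}+F\zeta\{\varphi,\dot\varphi\}\big),\\&\varphi^2\{F,\dot\zeta\}+2\varphi\{F,\zeta\dot\varphi\}.\end{aligned}$$
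Their sum is $-2F\zeta\{\varphi,\dot\varphi\}=2f\,(a\nabla\varphi\cdot\nabla\varphi)\,\zeta^2$. Summing over $\varphi$ shows that $V_f$ has principal symbol $f\kappa\zeta^2$.

**3) Induction on the order.** Assume the claim up to order $k\ge1$. The map
$$g\mapsto[V_f,gZ^k]-[V_1,fgZ^k]$$
is representable. Its value lies in $\mathcal D_{k+1}$ and has principal symbol
$$\{f\kappa\zeta^2,g\zeta^k\}-\{\kappa\zeta^2,fg\zeta^k\}=-(k+2)\,\kappa\,g\,(Zf)\,\zeta^{k+1}.$$
Take $g=-h\,Zf/((k+2)\kappa|v|^4)$, and sum over $f=\sin(v\cdot x)$ and $f=\cos(v\cdot x)$. We obtain $hZ^{k+1}$ plus an element of $\mathcal D_k$ whose coefficients are linear differential expressions in $h$. By the induction hypothesis, $h\mapsto hZ^{k+1}$ is representable. The powers $(v\cdot\xi)^{k+1}$, $v\in\mathbb Z^n$, span the homogeneous polynomials of degree $k+1$, which completes the induction. ∎

*Proof of Lemma 4.2.* Let $\mathcal T$ be the free associative algebra on $z_0,\dots,z_d$, modulo words of length at least $D$. Consider all controls $u\in C_c^\infty((0,\theta),\mathbb R^d)$, with arbitrary $\theta>0$. The curve $\sigma(t)=\sum_w\sigma_w(t)z_w$ solves
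$$\dot\sigma=\sigma\Big(z_0+\sum_iu_iz_i\Big),\qquad\sigma(0)=1 .$$
Concatenating controls multiplies the endpoints $\sigma(\theta)$. Their linear span is thus a subalgebra, which is closed because $\mathcal T$ has finite dimension. By approximation of constant controls, it contains every $\exp(\theta(z_0+\sum_ic_iz_i))$. Hence it contains $1$ and all the letters, and so equals $\mathcal T$.

Choose a control for which $E=\operatorname{span}\{\sigma(t):0\le t\le\theta\}$ has maximal dimension. Prolonging this control cannot enlarge $E$, so $\sigma(\theta)\mathcal T\subseteq E$. Since $\sigma(\theta)$ is invertible, $E=\mathcal T$. This means that the functions $\sigma_w$, $|w|<D$, are linearly independent. Rescaling time to $[0,1]$ preserves independence, and linearly independent continuous functions have a dual family in $C_c^\infty(0,1)$. ∎

*Proof of Lemma 4.3.* Partition $O$ into small cubes. Slice each cube into slabs whose volume fractions are the values of the $\pi_i$ at its center, label the slabs by $i$, and discard the empty ones. Shrink the slabs slightly, to obtain disjoint closed boxes in $O$. Let $R_i$ be the union of the boxes labeled $i$. The last two inequalities of the lemma follow from uniform continuity.

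Let $c_j$ be the centers of the boxes. Choose distinct destinations for them, each in the set $O_i$ corresponding to its label. Since $n\ge2$, the complement of a finite set in $O$ is path-connected. The centers can therefore be moved to their destinations, one at a time, along smooth non-colliding paths $c_j(t)$ which are constant near the endpoints.

Let $\chi$ be a cut-off with small support, equal to one near the origin. The gradient flow of
$$\sum_j\chi(x-c_j(t))\ \dot c_j(t)\cdot(x-c_j(t))$$
moves the centers along these paths. It thus maps a neighborhood of each $c_j$ into the required set $O_i$.

Precede this flow by that of a compactly supported potential which equals $-\lambda(t)|x-c_j|^2$ near the $j$-th box, where $\lambda\ge0$ is a bump function with large integral. This shrinks each box into the corresponding neighborhood. Concatenating the two potentials and rescaling time gives $\Psi$. ∎

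*Proof of Lemma 4.4.* We allow complex coefficients and take real parts at the end. Write $\equiv$ for equality modulo terms $\mathcal HV$, where $V$ is a linear differential expression in the data. We must find $B$ with $h_lB\equiv F_l$ for every $l$. Since $h_0=1$, the choice $B=F_0$ reduces the problem to the case $F_0=0$. By linearity, we may then assume that only one component $F_l$, with $l\ge1$, is non-zero.

For $|k|<K$, put $E_k=\exp(\mathrm ikx_1-k^2t/2)$ and $\mathcal H_k=\mathcal H-\mathrm ik\partial_1$. The operators $\mathcal H_k$ commute, and $\mathcal H(E_kg)=E_k\mathcal H_kg$. For $k=\pm l$ and a function $G$, let
$$B=\Big(\prod_{|k'|<K,\ k'\ne k}\mathcal H_{k'}\Big)(G/E_k).$$
Then $E_{k'}B\equiv0$ for every $k'\ne k$. Since $\mathcal H_{k'}=\mathcal H_k+\mathrm i(k-k')\partial_1$, we also have
$$E_kB\equiv c_kE_k\,\partial_1^{2K-2}(G/E_k)=c_k(\partial_1-\mathrm ik)^{2K-2}G,\qquad c_k\ne0 .$$

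Recall that $h_{l'}=\frac12(E_{l'}+E_{-l'})$. We have thus solved the system whenever $F_l=(\partial_1\mp\mathrm il)^{2K-2}G$ and the other components vanish. The polynomials $(\xi-\mathrm il)^{2K-2}$ and $(\xi+\mathrm il)^{2K-2}$ are coprime. By Bézout's identity, every $F_l$ is a sum of two such terms, with each $G$ a polynomial in $\partial_1$ applied to $F_l$. ∎

## References

[1] R. Bonalli and A. Rudi, *Non-parametric learning of stochastic differential equations with non-asymptotic fast rates of convergence*, Found. Comput. Math. (2025); arXiv:2305.15557.

[2] L. Brogat-Motte, R. Bonalli, and A. Rudi, *Learning controlled stochastic differential equations*, arXiv:2411.01982.

[3] C. Weinreb, S. Wolock, B. K. Tusi, M. Socolovsky, and A. M. Klein, *Fundamental limits on dynamic inference from single-cell snapshots*, Proc. Natl. Acad. Sci. USA, 115 (2018).

[4] H. Lavenant, S. Zhang, Y.-H. Kim, and G. Schiebinger, *Toward a mathematical theory of trajectory inference*, Ann. Appl. Probab., 34 (2024).

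[5] V. Guan, J. Janssen, H. Rahmani, A. Warren, S. Zhang, E. Robeva, and G. Schiebinger, *Identifying drift, diffusion, and causal structure from temporal snapshots*, arXiv:2410.22729.

[6] V. Guan, J. Janssen, N. Lanzetti, A. Terpin, G. Schiebinger, and E. Robeva, *Gradient-flow SDEs have unique transient population dynamics*, arXiv:2505.21770.

[7] P. Yu and Q. Li, *On the identifiability of autonomous stochastic differential equations from time marginals*, arXiv:2612.19814.

[8] N. D. Nguyen and V. Malysheva, *Beyond gradient flow: identifiability and recovery from distribution snapshots*, arXiv:2609.35060.

[9] A. Blaquière, *Controllability of a Fokker-Planck equation, the Schrödinger system, and a related stochastic optimal control*, Dynam. Control, 2 (1992).

[10] A. Porretta, *On the planning problem for the mean field games system*, Dyn. Games Appl., 4 (2014).

[11] M. Duprez and P. Lissy, *Bilinear local controllability to the trajectories of the Fokker-Planck equation with a localized control*, arXiv:1909.02831.

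[12] M. Morancey and V. Nersesyan, *Simultaneous global exact controllability of an arbitrary number of 1D bilinear Schrödinger equations*, J. Math. Pures Appl., 103 (2015).

[13] D. Blackwell, *Equivalent comparisons of experiments*, Ann. Math. Statist., 24 (1953).

[14] A. Dvoretzky, A. Wald, and J. Wolfowitz, *Relations among certain ranges of vector measures*, Pacific J. Math., 1 (1951).

[15] R. Wang and Z. Zhang, *Simultaneous optimal transport*, arXiv:2201.03483.

[16] J.-M. Coron, *Control and Nonlinearity*, American Mathematical Society, 2007.

[17] E. D. Sontag, *Universal nonsingular controls*, Systems Control Lett., 19 (1992).

[18] M. Fliess, *Fonctionnelles causales non linéaires et indéterminées non commutatives*, Bull. Soc. Math. France, 109 (1981).

[19] G. Lebeau and L. Robbiano, *Contrôle exact de l'équation de la chaleur*, Comm. Partial Differential Equations, 20 (1995).

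[20] M. Gromov, *Partial Differential Relations*, Springer, 1986.

[21] Y. Billig and V. Futorny, *Classification of irreducible representations of Lie algebra of vector fields on a torus*, J. Reine Angew. Math., 720 (2016).

[22] A. Friedman, *Partial Differential Equations of Parabolic Type*, Prentice-Hall, 1964.

[23] L. Escauriaza and F. J. Fernández, *Unique continuation for parabolic operators*, Ark. Mat., 41 (2003).

[24] J.-L. Lions and B. Malgrange, *Sur l'unicité rétrograde dans les problèmes mixtes paraboliques*, Math. Scand., 8 (1960).

[25] S. Angenent, *The zero set of a solution of a parabolic equation*, J. Reine Angew. Math., 390 (1988).
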